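# Extending Meek's Conjecture and Greedy Equivalence Search to Cyclic Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy equivalence search (GES) is consistent for acyclic graphs because of Meek's conjecture, proved by Chickering: nested models are connected by single edge changes. We settle the corresponding question for graphs with cycles under *d*-separation. For directed graphs the statement is false. There are two nested models on $N$ vertices, of in-degree two and three, that differ in $3N$ adjacencies and have no directed graph between them. The statement becomes true in a larger class, obtained by dropping the requirement that a cyclic maximal ancestral graph has an underlying directed graph. In this class one deletion operator leads from every model to each of its submodels. The result is a greedy equivalence search with a closed-form score. Under faithfulness it consistently recovers the Markov equivalence class of any linear model with feedback, in polynomial time when the degree is bounded.

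## 1 Introduction

Methods that learn causal structure from data usually either test conditional independences or optimize a score. The central guarantee for the second approach is that of Chickering (2002): in the large-sample limit, greedy search over equivalence classes of directed acyclic graphs (DAGs) finds the true class. It rests on a conjecture of Meek (1997) about how one DAG model sits inside another. Peña et al. (2014) extended that statement to chain graphs, and Chickering and Meek (2015) made the search polynomial for sparse DAGs.

For systems with feedback, the testing approach has been available since the CCD algorithm of Richardson (1996) and the Cyclic Equivalence Theorem (Richardson, 1997). Scores came much later. Ghassami et al. (2020), Améndola et al. (2020) and Khorasani et al. (2026) optimize Gaussian likelihoods over cyclic graphs. Semnani and Robeva (2023) optimize a graphical score, built from independence tests, over ordered partitions. The recovery guarantees in this line of work concern the global optimum, and leave open whether local search reaches it.

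More is known about equivalence. Dai et al. (2026) characterize distributional equivalence of linear non-Gaussian models with cycles. Meek and Sadeghi (2026) characterize and identify the mixed graphs that are equivalent to acyclic ones. Claassen and Mooij (2023) introduced the cyclic maximal ancestral graph (CMAG) and used it to compare arbitrary directed graphs quickly. They proposed this as a route to a cyclic version of GES.

Greedy search, however, moves between classes, so it needs a theory of inclusion as well as of equivalence. In this article we supply one. We show that the backward phase of GES can get stuck if it visits only classes of directed graphs. The obstruction is that $N$ variables provide only $N$ equations. The CMAG does not record equations, and once we allow graphs of its kind without asking for an underlying directed graph, greedy search succeeds.

Section 2 introduces the terminology and the counterexample. Section 3 presents the larger class and the cyclic form of Meek's conjecture. Section 4 gives the score and the algorithm. All proofs are in the supplement.

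## 2 Cyclic Directed Graphs

### 2.1 Graph notations and terminology

We use lower case for vertices, capitals for sets and calligraphic letters for graphs. The vertex set is $V$, with $|V|=N$. Directed graphs may contain two-cycles but no self-loops.

We write $pa$, $ch$, $an$ and $de$ for parents, children, ancestors and descendants. Every vertex is its own ancestor and descendant. The *family* of $v$ is $\{v\}\cup pa(v)$. A set $A$ is *ancestral* if $an(A)=A$. A *component* is a strongly connected component, and it is a *sink* if no arc leaves it.

The *moral graph* of an ancestral set $A$ joins two vertices when they lie in the family of a common vertex of $A$. We use the following form of *d*-separation, which is valid with cycles (Lauritzen et al., 1990; Spirtes, 1995). Disjoint sets $X$ and $Y$ are *d*-separated by $Z$ iff $Z$ separates them in the moral graph of $an(X\cup Y\cup Z)$.

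We write $\mathcal G\le\mathcal H$ if every separation of $\mathcal H$ holds in $\mathcal G$, so that $\mathcal G$ is the smaller statistical model. Markov equivalence is written $\mathcal G\equiv\mathcal H$, and $\mathcal G<\mathcal H$ means inclusion without equivalence.

### 2.2 The Meek–Chickering Theorem

An arc $a\to b$ is *covered* if $pa(b)=pa(a)\cup\{a\}$. Reversing it in a DAG preserves the equivalence class.

**Meek–Chickering Theorem** (Chickering, 2002). *If $\mathcal G\le\mathcal H$ are DAGs, then $\mathcal H$ can be obtained from $\mathcal G$, through DAGs, by arc additions and covered arc reversals.*

Hence any DAG class that strictly contains the true model can be improved by deleting one arc from one of its members. This is why the backward phase of GES ends at the truth.

### 2.3 Failure in the presence of cycles

With cycles, no choice of equivalence-preserving moves can restore the statement.

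**Theorem 1.** *For infinitely many $N$ there are directed graphs $\mathcal G<\mathcal H$, of in-degree two and three respectively, such that:*

1. *every directed graph $\mathcal D$ with $\mathcal G\le\mathcal D\le\mathcal H$ is equivalent to $\mathcal G$ or to $\mathcal H$;*
2. *every directed graph equivalent to $\mathcal G$ has $2N$ arcs, and every one equivalent to $\mathcal H$ has $3N$;*
3. *the CMAG of $\mathcal G$ has $3N$ edges, and that of $\mathcal H$ has $6N$.*

Suppose the data are faithful to $\mathcal G$ and a backward search over classes of directed graphs is at $\mathcal H$. Its only correct move removes half of all adjacencies at once.

## 3 An ancestral perspective on Meek's conjecture

### 3.1 Introducing marriage graphs

In a directed graph, any two parents of a vertex are joined in the moral graph. A CMAG distinguishes *v-structures*, which have this effect, from *virtual v-structures*, which do not. We turn the distinction into a free choice.

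**Definition 1.** A **marriage graph** $\mathcal M$ is a directed graph together with a set of **marriages** $\langle a,c,b\rangle=\langle b,c,a\rangle$. A marriage requires $a\ne b$ and both arcs $a\to c\leftarrow b$.

- Arcs and marriages are the **elements** of $\mathcal M$.
- The arc $a\to c$ has **head** $c$ and **links** $a$ to $c$.
- The marriage $\langle a,c,b\rangle$ has head $c$ and links $a$ to $b$.

For ancestral $A$, the moral graph $\mathcal M[A]$ consists of the pairs linked by elements with head in $A$. Sets $X$ and $Y$ are **separated** by $Z$ if $Z$ separates them in $\mathcal M[an(X\cup Y\cup Z)]$.

For an arbitrary set $W$, let $\mathcal M[W]$ be the graph on $W$ in which $a$ and $b$ are adjacent unless $W\setminus\{a,b\}$ separates them. For ancestral $W$ this is the moral graph. We write $\mathcal M\subseteq\mathcal M'$ for containment of elements, which implies $\mathcal M\le\mathcal M'$.

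We identify a directed graph with the marriage graph that has all its possible marriages. We read a CMAG as a marriage graph by turning each undirected edge into a two-cycle and each non-virtual v-structure into a marriage.

**Lemma 1.**

1. *Every directed graph is equivalent to its CMAG.*
2. *The d-separations of a directed graph, given a fixed selection set, are the separations of a marriage graph.*
3. *The separation models of marriage graphs are exactly those obtained from directed graphs by treating disjoint, strongly connected groups of vertices as single variables.*

Part 1 shows how to read *d*-separations from a CMAG, a question raised by Yao and Mooij (2025). Part 3 says that the added models are feedback models with vector-valued variables. The σ-separation model of a directed graph is also included, since it is the model of a DAG (Mooij and Claassen, 2020, Proposition 2).

### 3.2 Saturation and deletion

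**Lemma 2.** *Every equivalence class of marriage graphs has a member that contains all the others.*

We call this member the **saturation** $\widehat{\mathcal M}$ of $\mathcal M$. It is analogous to the largest chain graph of Frydenberg (1990) and the maximal graph of Mogensen and Hansen (2020).

For a directed graph $\mathcal G$, the saturation identifies the equivalence class and has the same adjacencies as the CMAG. If $v$ is not an ancestor of $u$ in $\widehat{\mathcal G}$, then it is not one in any equivalent graph.

**Definition 2.** For distinct $a,b\in W$, $\mathrm{Delete}(\mathcal M;a,b,W)$ is the largest marriage graph contained in $\mathcal M$ in which $W$ is ancestral and $a,b$ are non-adjacent in the moral graph of $W$.

Explicitly, one removes the arcs entering $W$ from outside, the arcs between $a$ and $b$, the marriages $\langle a,c,b\rangle$ with $c\in W$, and every marriage that has lost an arc.

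**Example.** The graph $a\to c\rightleftarrows d\leftarrow b$ separates $a$ from $b$ given $\emptyset$ and given $\{c,d\}$. A DAG with no false separations can express either statement, but not both.

In the saturation of the DAG expressing the first statement, $\mathrm{Delete}(\cdot\,;a,b,V)$ removes the two marriages of $a$ and $b$. In the saturation of the DAG expressing the second, $\mathrm{Delete}(\cdot\,;a,b,\{a,b\})$ removes the arcs into $a$ and $b$. Both steps reach the true class.

### 3.3 A cyclic Meek–Chickering Theorem

Call an element *redundant* if removing it leaves an equivalent marriage graph. We can now state the main result.

**Theorem 2.** *Let $\mathcal G$ and $\mathcal H$ be marriage graphs.*

1. *If $\mathcal G<\mathcal H$, then there are vertices $a,b,c$ with $a\neq b$, and a set $X\subseteq ch_{\mathcal G}(a)$, such that*
$$W=an_{\widehat{\mathcal H}}(c)\setminus de_{\mathcal G}(X)$$
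*contains $a,b,c$ and*
$$\mathcal G\ \le\ \mathrm{Delete}(\widehat{\mathcal H};a,b,W)\ <\ \mathcal H .$$
2. *$\mathcal G\le\mathcal H$ iff $\mathcal H$ can be obtained from $\mathcal G$ by steps that each add one element or remove one redundant element. In that case $O(N^7)$ steps suffice.*

Part 2 is Meek's conjecture for cyclic models, with redundant elements in the role of covered arcs. Part 1 says that a single operator finds a correct backward step whenever one is needed. The special form of $W$ will let us find it efficiently.

## 4 Greedy equivalence search for cyclic graphs

### 4.1 Obtaining a score

A score needs a penalty that increases strictly with the model. The number of adjacencies will not do, because both steps in the example leave it unchanged. We use the sizes of separating sets instead.

For distinct $a,b$ and any $c$, let $\kappa(a,b;c)$ be the least size of a set $W\supseteq\{a,b,c\}$ with $ab\notin\mathcal M[W]$. If there is no such set, let it be $N+1$. Put
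$$\rho(\mathcal M)=\sum_{\{a,b\}}\ \sum_{c\in V}\kappa(a,b;c).$$

**Lemma 3.** *The integer $\rho(\mathcal M)$ lies in $[0,N^4)$ and depends only on the equivalence class. If $\mathcal G<\mathcal H$, then $\rho(\mathcal G)<\rho(\mathcal H)$. Both $\rho(\mathcal M)$ and $\widehat{\mathcal M}$ can be computed in polynomial time.*

Next let $\Sigma$ be a positive definite covariance matrix. Write $r_{ab\cdot W}$ for the partial correlation of $a$ and $b$ given $W\setminus\{a,b\}$. We call $\mathcal M$ **correct** if $ab\notin\mathcal M[W]$ implies $r_{ab\cdot W}=0$. If the converse also holds, $\Sigma$ is **faithful** to $\mathcal M$.

The graph of a linear model with independent errors is always correct, and faithfulness holds for generic parameters (Spirtes, 1995).

**Lemma 4.** *Let $\mathfrak A(\mathcal M)$ consist of the sets $an_{\mathcal M}(\{u,v\})$, where $u=v$ is allowed. Then $\mathcal M$ is correct iff $r_{ab\cdot A}=0$ for all $A\in\mathfrak A(\mathcal M)$ and all non-adjacent pairs $a,b$ of $\mathcal M[A]$.*

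Applied to a faithful $\Sigma$, this also gives a polynomial test for inclusion between directed graphs: $\mathcal G\le\mathcal H$ iff $\mathcal G[A]\subseteq\mathcal H[A]$ for all $A\in\mathfrak A(\mathcal H)$.

Given $n$ observations with sample partial correlations $\hat r$, we define
$$\mathrm{Score}(\mathcal M)=-\,n\sum_{A\in\mathfrak A(\widehat{\mathcal M})}\ \sum_{ab\notin\mathcal M[A]}\hat r_{ab\cdot A}^{\,2}\;-\;\lambda_n\,\rho(\mathcal M).$$
Here $\lambda_n\to\infty$ and $\lambda_n/n\to0$, for example $\lambda_n=\log n$. Equivalent graphs receive the same score, and no numerical optimization is needed.

### 4.2 Constructing the search

The *full neighbourhood* of a saturated graph $\mathcal H$ consists of all graphs $\mathrm{Delete}(\mathcal H;a,b,W)$.

The *screened neighbourhood of order $d$* uses fewer sets $W$. For each $a$, and each $Z\subseteq V\setminus\{a\}$ with $|Z|\le d$, sort the remaining vertices by decreasing absolute sample partial correlation with $a$ given $Z$. For each initial segment $Q$, including the empty one, and each $c$, put $W=an_{\mathcal H}(c)\setminus Q$. If $a\in W$, include the deletions for all $b\in W\setminus\{a\}$. Screening uses no threshold, and the score decides every move.

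**Algorithm 1: Cyclic GES**

**Input:** a sample covariance matrix. **Output:** a saturated marriage graph.

*Part 1: forward phase*

1. Start from the empty DAG.
2. While adding some arc preserves acyclicity and improves the Gaussian BIC, add the best such arc.
3. Let $\mathcal H$ be the saturation of the result.

*Part 2: backward phase*

4. While some neighbour of $\mathcal H$ has a higher score, replace $\mathcal H$ by the saturation of a best neighbour.
5. Return $\mathcal H$.

**Theorem 3.** *Let the observations be i.i.d., with finite fourth moments and positive definite covariance $\Sigma$. The following hold with probability tending to one as $n\to\infty$.*

1. *With full neighbourhoods, the output is correct and no strictly smaller marriage graph model is correct.*
2. *With full neighbourhoods, if $\Sigma$ is faithful to a marriage graph $\mathcal G$, then the output is $\widehat{\mathcal G}$. In particular, $\mathcal G$ may be any directed graph, with or without cycles.*
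3. *If in addition $\mathcal G[V]$ has maximum degree at most $d$, then screened neighbourhoods of order $d$ also give $\widehat{\mathcal G}$.*

The backward phase works from any correct starting graph. Its proof with full neighbourhoods uses only two properties of the score: correct graphs beat incorrect ones, and the smaller of two nested correct models wins. It therefore applies to other kinds of data whenever such a score is available.

### 4.3 Computational complexity

The forward phase adds fewer than $N^2$ arcs. Every backward step lowers $\rho$, so on any data set there are fewer than $N^4$ such steps. A screened neighbourhood has $O(N^{d+4})$ members, and each can be saturated and scored in polynomial time.

Given the sample covariance matrix, the screened algorithm therefore uses $N^{d+O(1)}$ arithmetic operations. A directed graph of total degree at most $\delta$ has moral degree at most $\delta^2$. No bound is needed on the number or size of its cycles, or on the density of the intermediate graphs.

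## 5 Discussion

Meek's conjecture fails for cyclic directed graphs and holds for marriage graphs. A greedy equivalence search for feedback models is therefore possible, provided that it may pass through models that no directed graph on the observed variables represents. If the data are faithful to a directed graph, the search ends at its class. It never has to decide whether an intermediate graph can be realized.

Two limitations remain. First, general latent confounding is not covered. Part 1 of Theorem 3 still applies in that case, but the output may miss some independences. Second, the guarantees are asymptotic and we report no experiments. The score requires more observations than variables, and a practical implementation would need a tuned penalty and incremental updates.

---

# Supplement: Proof details

We begin with four elementary facts. For an undirected graph $\mathcal U$ on a superset of $W$, let $\mathcal U{\downarrow}W$ join two vertices of $W$ when $\mathcal U$ has a path between them with no interior vertex in $W$. Then $\mathcal M[W]=\mathcal M[an(W)]{\downarrow}W$. Also $(\mathcal U{\downarrow}W'){\downarrow}W=\mathcal U{\downarrow}W$ for $W\subseteq W'$.

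**(F1)** $\mathcal G\le\mathcal H$ iff $\mathcal G[W]\subseteq\mathcal H[W]$ for all $W$. Indeed, $Z$ separates $X$ from $Y$ iff $\mathcal M[X\cup Y\cup Z]$ has no edge between $X$ and $Y$.

**(F2)** If $W\subseteq W'$, then $\mathcal M[W]\subseteq\mathcal M[W']{\downarrow}W$, with equality when $W'\subseteq an(W)$. This holds because the right side equals $\mathcal M[an(W')]{\downarrow}W$.

**(F3)** $\mathcal G\le\mathcal H$ iff $\mathcal G[A]\subseteq\mathcal H[A]$ for all $\mathcal H$-ancestral $A$. For sufficiency take $A=an_{\mathcal H}(W)$, which gives $\mathcal G[W]\subseteq\mathcal G[A]{\downarrow}W\subseteq\mathcal H[A]{\downarrow}W=\mathcal H[W]$.

**(F4)** If $T$ is a sink component, every element involving a vertex of $T$ has its head in $T$. So the outside neighbours of $T$ in $\mathcal M[V]$ are $pa(T)\setminus T$, and every edge at $t\in T$ is already in $\mathcal M[an(t)]$.

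## A. Proof of Theorem 1

**Construction.** Cubic graphs of arbitrarily large girth exist (Erdős and Sachs, 1963). Connected components of their bipartite double covers give arbitrarily large connected cubic bipartite graphs $\Gamma$ of girth at least 14.

Call the two sides of $\Gamma$ *points* and *lines*. There are $N$ of each, and $V$ is the set of points. Each line is a triple of points, which we order cyclically. Let the *star* $F_v$ consist of $v$ and its successors on the three lines through $v$.

There are $3N$ collinear pairs. The pair formed by $v$ and its successor on a line $\ell$ lies in $\ell$ and in $F_v$, and in no other line or star.

Let $\mathcal H$ give $v$ the family $F_v$. Choose a perfect matching of $\Gamma$, and let $\mathcal G$ give $v$ its matched line as family.

Any directed graph whose families are exactly the lines has all in- and out-degrees two. If its families are exactly the stars, these degrees are three. In both cases it is weakly connected, and therefore strongly connected. Its *d*-separations are thus the separations of its full moral graph, whose edges are also those of its CMAG.

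The graph $\mathcal G[V]$ consists of the collinear pairs. The graph $\mathcal H[V]$ has in addition the $3N$ pairs of successors of a common point. So $\mathcal G<\mathcal H$, and part 3 holds.

**Every clique of $\mathcal H[V]$ lies in a line or a star.** Adjacent points have distance 2 or 4 in $\Gamma$. At distance 4, both are successors of the midpoint of their unique shortest path. The shortest paths among three points of a clique have at most 12 edges in total, so they form a tree.

If all pairs in the clique are collinear, this forces a common line. Otherwise take $x,y$ in the clique with shortest path $x,\ell,v,\ell',y$. Let $z$ be a third point of the clique, and consider where it attaches to this path in the tree.

- It cannot attach at $x$ or $y$, since it would be at distance more than 4 from the other.
- If it attaches at $\ell$, then $z\in\ell$ and the path from $z$ to $y$ has midpoint $v$. So $z$ is the successor of $v$ on $\ell$, which is $x$. This is impossible, and the same argument excludes $\ell'$.
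- If it attaches at $v$, then either $z=v$, or the path from $z$ to $x$ has length 4 and midpoint $v$. In both cases $z\in F_v$.

This proves the claim. A clique therefore contains at most three collinear pairs, with equality only for a whole line or a whole star.

**No intermediate graph.** Let $\mathcal G\le\mathcal D\le\mathcal H$ with $\mathcal D$ a directed graph. By (F1), $\mathcal G[V]\subseteq\mathcal D[V]\subseteq\mathcal H[V]$. So the $N$ families of $\mathcal D$ are cliques of $\mathcal H[V]$ that cover all $3N$ collinear pairs.

It follows that every family is a line or a star, and every collinear pair is covered exactly once. Thus, whenever $v\in\ell$, exactly one of $\ell$ and $F_v$ is a family. Since $\Gamma$ is connected, the families are either all the lines or all the stars. In the first case $\mathcal D\equiv\mathcal G$ and $\mathcal D$ has $2N$ arcs. In the second, $\mathcal D\equiv\mathcal H$ and it has $3N$ arcs. ∎

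## B. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.**

(1) We use three facts from Claassen and Mooij (2023, Definition 8 and Lemmas 3 and 4).

- The CMAG has the same ancestor relation as $\mathcal G$.
- Two vertices are adjacent in it iff they are adjacent in $\mathcal G$, or have a common child that is an ancestor of one of them.
- An unshielded collider $a\to c\leftarrow b$ is a non-virtual v-structure iff $c$ is a descendant of a common child of $a$ and $b$ in $\mathcal G$.

Let $A$ be ancestral and $a,b\in A$. If $a,b$ are adjacent in the CMAG, they are adjacent in both moral graphs of $A$. Otherwise every common child in $\mathcal G$ forms a non-virtual v-structure with them. Conversely, such a v-structure with middle vertex in $A$ implies a common child in $A$. So the two moral graphs agree.

(2) Let $S$ be the selection set. Put a two-cycle on each edge of $\mathcal G[an(S)]-S$. Keep the elements of $\mathcal G$ that avoid $S$ and have their head outside $an(S)$. Call the result $\mathcal M$. For $W$ disjoint from $S$, the graph $\mathcal G[an_{\mathcal G}(W\cup S)]-S$ consists of $\mathcal M[an_{\mathcal M}(W)]$ and some connected components disjoint from it. So the separations agree.

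(3) Partition a directed graph into groups that induce strongly connected subgraphs. For distinct groups, put $a\to c$ if some vertex of $c$ has a parent in $a$. Put $\langle a,c,b\rangle$ if a single vertex of $c$ has parents in both $a$ and $b$. Ancestral sets correspond, and the new moral graphs arise by contracting the groups. The groups are connected, so separations among them are preserved.

Every marriage graph arises in this way. Give each $v$ a vertex $v_0$. For each element $e$ with head $v$, add a vertex $e$ to the group of $v$, with $v_0\rightleftarrows e$. Add $u_0\to e$ for each other vertex $u$ of that element. ∎

**Proof of Lemma 2.** Let $\widehat{\mathcal M}$ be the union of all graphs equivalent to $\mathcal M$. Suppose $u\to v$ is in one of them and $v\in W$. By (F2) for that graph and (F1),
$$\mathcal M[W]=\mathcal M[W\cup\{u\}]{\downarrow}W .$$
The set $A=an_{\widehat{\mathcal M}}(W)$ arises from $W$ by adding one parent at a time, so $\mathcal M[W]=\mathcal M[A]{\downarrow}W$.

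The set $A$ is ancestral in every member of the class, and they all have the same moral graph on it. Hence $\widehat{\mathcal M}[A]=\mathcal M[A]$, and so $\widehat{\mathcal M}[W]=\mathcal M[W]$. ∎

We will use the following consequence repeatedly.

**(S)** Let $\mathcal H$ be saturated. If $ac\in\mathcal H[an(c)]$, then $a\to c$ is in $\mathcal H$. If $a\to c\leftarrow b$ and $ab\in\mathcal H[an(c)]$, then $\langle a,c,b\rangle$ is in $\mathcal H$.

Indeed, adding such an element changes neither the ancestral sets nor their moral graphs.

## C. Proof of Theorem 2

The plan of removing matching sinks from both graphs follows Chickering (2002) and Chickering and Meek (2015). Here the sinks are whole components.

Write $\mathcal M|B$ for the graph on $B$ formed by the elements with all their vertices in $B$. Suppose $B$ is $\mathcal G$-ancestral and $\mathcal M$ is a marriage graph on $B$. Then $\mathcal M\oplus\mathcal G$ denotes $\mathcal M$ together with the elements of $\mathcal G$ whose head is outside $B$. In particular $\mathcal G=(\mathcal G|B)\oplus\mathcal G$.

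**Lemma 5.** *For graphs on $B$, $\mathcal M\le\mathcal M'$ iff $\mathcal M\oplus\mathcal G\le\mathcal M'\oplus\mathcal G$.*

*Proof.* Since $B$ is ancestral, $(\mathcal M\oplus\mathcal G)[W]=\mathcal M[W]$ for $W\subseteq B$. This gives the 'if' part.

For the converse, let $A$ be ancestral in $\mathcal M'\oplus\mathcal G$. Elements with head in $A\setminus B$ have all their vertices in $A$. So the ancestors of $A$ in $\mathcal M\oplus\mathcal G$ are $A\cup an_{\mathcal M}(A\cap B)$. The graph $(\mathcal M\oplus\mathcal G)[A]$ therefore consists of the links of those elements and of $\mathcal M[A\cap B]$. The latter is contained in $\mathcal M'[A\cap B]$, so (F3) applies. ∎

The next lemma replaces covered arc reversal.

**Lemma 6.** *Let $S$ be a sink component of $\mathcal M$, and let $P=pa(S)\setminus S$. Let $L\subseteq P$ be such that, for each $l\in L$, the set $P$ lies in $an(l)$ and is a clique in $\mathcal M[an(l)]$. Suppose $\mathcal M'\supseteq\mathcal M$, and every additional element*

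- *has all its vertices in $S\cup P$ and its head in $S\cup L$, and*
- *links a pair that is adjacent in $\mathcal M[an(S)]$.*

*Then $\mathcal M'\equiv\mathcal M$.*

*Proof.* By (F3) it suffices to show $\mathcal M'[A]\subseteq\mathcal M[A]$ for $\mathcal M$-ancestral $A$. If $A$ contains $S$, or is disjoint from $S\cup L$, then $A$ is ancestral in $\mathcal M'$ with the same moral graph.

Otherwise $A$ is disjoint from $S$ and meets $L$, so $P$ is a clique in $\mathcal M[A]$. The set $A\cup S$ is ancestral in both graphs. Its moral graph differs from $\mathcal M[A]$ only by edges inside $S\cup P$. By (F2),
$$\mathcal M'[A]\subseteq\mathcal M[A\cup S]{\downarrow}A=\mathcal M[A].\qquad∎$$

**Lemma 7.** *Let $\mathcal G\le\mathcal H$ with $\mathcal H$ saturated, and let $T$ be a sink component of $\mathcal H$. At least one of the following holds.*

*(a) There is a graph $\mathcal K$ with $\mathcal G\le\mathcal K\subseteq\mathcal H$ such that some edge of $\mathcal H[V]$ at $T$ is missing from $\mathcal K[V]$.*

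*(b) $\mathcal G[V]$ and $\mathcal H[V]$ have the same edges at $T$, and $T$ contains a sink component $S$ of $\mathcal G$ such that*
$$\mathcal G\ \le\ \big(\mathcal H|(V\setminus S)\big)\oplus\mathcal G\ \subseteq\ \mathcal H.$$

*Proof.* Put $R=V\setminus T$, which is $\mathcal H$-ancestral. Let $\mathcal K$ consist of

- the elements of $\mathcal H|R$,
- the elements of $\mathcal G$ with head in $T$, and
- the arcs $x\to t$ with $t\in T$ and $xt\in\mathcal G[an_{\mathcal G}(R)]$.

*Step 1: $\mathcal K\subseteq\mathcal H$.* Every arc $x\to t$ of $\mathcal K$ with $t\in T$ satisfies $xt\in\mathcal G[V]\subseteq\mathcal H[V]$. By (F4) and (S), it is in $\mathcal H$.

Now take a marriage $\langle x,t,y\rangle$ of $\mathcal G$ with $t\in T$. Both its arcs are in $\mathcal H$. For $A=an_{\mathcal H}(t)$ we have $xy\in\mathcal G[A]\subseteq\mathcal H[A]$. By (S), the marriage is in $\mathcal H$.

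*Step 2: $\mathcal G\le\mathcal K$.* Let $A$ be $\mathcal K$-ancestral, and put $A_0=A\cap R$. Then $A_0$ is $\mathcal H$-ancestral, and $an_{\mathcal G}(A)=A\cup an_{\mathcal G}(A_0)$. Take a path between $a,b\in A$ in $\mathcal G[an_{\mathcal G}(A)]$ with no interior vertex in $A$. By (F3) it suffices to show $ab\in\mathcal K[A]$.

Suppose one of its edges comes from an element with head in $A\cap T$. Both ends of that edge are in $A$, so it is the whole path, and it lies in $\mathcal K[A]$.

Otherwise the path lies in $\mathcal G[an_{\mathcal G}(A_0)]$. If $a\in T$, the next vertex is a $\mathcal K$-parent of $a$. It therefore lies in $A$ and equals $b$, so $ab\in\mathcal K[A]$. The case $b\in T$ is symmetric. If $a,b\in A_0$, then $ab\in\mathcal G[A_0]\subseteq\mathcal H[A_0]\subseteq\mathcal K[A]$.

Every edge of $\mathcal K[V]$ at $T$ lies in $\mathcal G[V]$. So either (a) holds, or $\mathcal G[V]$ and $\mathcal H[V]$ have the same edges at $T$. Assume the latter from now on.

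*Step 3: $T\not\subseteq an_{\mathcal G}(R)$.* Suppose otherwise, and let $P=pa_{\mathcal H}(T)\setminus T$. Every $\mathcal G$-child of a vertex of $T$ lies in $T\cup P$. Hence $P\ne\emptyset$ and $T\subseteq an_{\mathcal G}(P)$. Moreover, all edges of $\mathcal G[V]$ at $T$ come from elements with head in $T\cup P$, so they lie in $\mathcal G[an_{\mathcal G}(P)]$.

These edges make $T$ connected and adjacent to every vertex of $P$. The set $A=an_{\mathcal H}(P)$ is disjoint from $T$. So $P$ is a clique in $\mathcal G[A]$, and hence in $\mathcal H[A]$.

Choose $l\in P$ in a sink component of $\mathcal H|A$. By (F4), every neighbour of $l$ in $\mathcal H[A]$ is an ancestor of $l$. Therefore $A=an_{\mathcal H}(l)$. Let $t\in T$ be an $\mathcal H$-child of $l$. By Lemma 6, adding $t\to l$ preserves the class of $\mathcal H$. Since $\mathcal H$ is saturated, it contains this arc. This contradicts that $T$ is a sink.

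*Step 4.* The set $V\setminus an_{\mathcal G}(R)$ is thus a non-empty subset of $T$, closed under $\mathcal G$-children. It contains a sink component $S$ of $\mathcal G$. The set $B=V\setminus S$ is ancestral in both $\mathcal G$ and $\mathcal K$, so
$$\mathcal G|B\ \le\ \mathcal K|B\ \subseteq\ \mathcal H|B .$$
Lemma 5 gives $\mathcal G\le(\mathcal H|B)\oplus\mathcal G$. By Step 1, this graph is contained in $\mathcal H$. ∎

**Proof of Theorem 2, part 1.** We may assume that $\mathcal H$ is saturated. Choose an inclusion-minimal $\mathcal G$-ancestral set $B$ such that
$$(\mathcal H|B)\oplus\mathcal G\equiv\mathcal H .$$
The set $V$ qualifies, and $\emptyset$ does not. Write $\mathcal H_B=\mathcal H|B$. Since $\mathcal H$ is saturated, $\mathcal H_B\oplus\mathcal G\subseteq\mathcal H$. By Lemma 5, $\mathcal G|B\le\mathcal H_B$.

The graph $\mathcal H_B$ is saturated. Indeed, $\mathcal M\equiv\mathcal H_B$ implies $\mathcal M\oplus\mathcal G\equiv\mathcal H$, and so $\mathcal M\subseteq\mathcal H_B$.

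We also have
$$an_{\mathcal H_B}(c)=an_{\mathcal H}(c)\cap B\qquad(c\in B).\tag{1}$$
To see this, take a directed path in $\mathcal H$ from $u\in B$ to $v\in B\setminus\{u\}$ with its interior outside $B$. For $U=an_{\mathcal H_B}(\{u,v\})$, the path shows that $uv\in\mathcal H[U]=\mathcal H_B[U]$. So $u$ and $v$ are linked by an element with head in $U\subseteq an_{\mathcal H}(v)$. By (S), $u\to v$ is in $\mathcal H$, and (1) follows.

**Claim.** There are a $\mathcal G$-ancestral set $D$, a graph $\mathcal K=(\mathcal K|D)\oplus\mathcal G$ with $\mathcal G\le\mathcal K\subseteq\mathcal H$, and vertices $a,b,c\in D$ with the following properties. The vertices $a,b$ are distinct and lie in $A=an_{\mathcal H}(c)$, and:

- (α) $ab\notin\mathcal K[A\cap D]$;
- (β) either $ab\in\mathcal H[A]$, or $a$ and $b$ are both $\mathcal G$-parents of one $\mathcal G$-component contained in $A\setminus D$.

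To prove the claim, apply Lemma 7 to $\mathcal G|B\le\mathcal H_B$ and a sink component $T$ of $\mathcal H_B$. Either alternative gives a graph $\mathcal K_1$ on $B$ with $\mathcal G|B\le\mathcal K_1\subseteq\mathcal H_B$. Put $\mathcal K=\mathcal K_1\oplus\mathcal G$. Then $\mathcal G\le\mathcal K\subseteq\mathcal H$ by Lemma 5.

*Case 1: alternative (a) holds.* Let $ab$ be the missing edge, with $a\in T$. Take $c=a$ and $D=B$. Then (α) is immediate, and (F4) gives $ab\in\mathcal H[A]$.

In the remaining cases (b) holds, with a sink component $S\subseteq T$ of $\mathcal G|B$. Then $\mathcal K=(\mathcal H|(B\setminus S))\oplus\mathcal G$. Minimality of $B$ and Lemma 5 give $\mathcal K_1\not\equiv\mathcal H_B$. Let $P=pa_{\mathcal G}(S)\setminus S$. By (b), this is the set of outside neighbours of $S$ in $\mathcal H_B[B]$.

*Case 2: $S\ne T$.* Since $T$ is connected, $L=P\cap T$ is non-empty. Take $c\in L$ and $D=B\setminus S$. Then $A\supseteq T\cup P$, and $A=an_{\mathcal H}(l)$ for every $l\in L$.

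Suppose that $P$ is a clique in $\mathcal H[A]$. By (S), each $l\in L$ has all arcs from $P\setminus\{l\}$ and all marriages among those vertices. These elements avoid $S$, so they belong to $\mathcal K_1$.

Every element of $\mathcal H_B$ outside $\mathcal K_1$ involves a vertex of $S$. Its vertices therefore lie in $S\cup P$, and its head lies in $S\cup L$. It links either two vertices of $P$, or the ends of an edge of $\mathcal G[B]$ at $S$. In both cases the pair is adjacent in $\mathcal K_1[an_{\mathcal K_1}(S)]$. Lemma 6 now gives $\mathcal K_1\equiv\mathcal H_B$, a contradiction.

Hence some $a,b\in P$ are non-adjacent in $\mathcal H[A]$. This gives (α), and (β) holds with the component $S$.

*Case 3: $S=T$.* The graphs $\mathcal K_1$ and $\mathcal H_B$ have the same ancestral sets, and the same elements with head outside $S$. They are not equivalent. So some element of $\mathcal H_B$ with head $c\in S$ links a pair $a,b$ that is non-adjacent in $\mathcal K_1[an_{\mathcal H_B}(c)]$. Take $D=B$. Then (1) gives (α), and $ab\in\mathcal H[A]$. This proves the claim.

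**The deletion.** Put
$$X=ch_{\mathcal G}(a)\cap(A\setminus D),\qquad Q=de_{\mathcal G}(X),\qquad W=A\setminus Q .$$
The set $Q$ is disjoint from $D$, so $a,b,c\in W$. Every arc of $\mathcal K$ with its tail in $Q$ is an arc of $\mathcal G$, and so stays in $Q$. Since $A$ is $\mathcal K$-ancestral, so is $W$.

No element of $\mathcal K$ with head in $W$ links $a$ to $b$. For heads in $D$, this is (α). Any other head would be a $\mathcal G$-child of $a$ in $A\setminus D$, and would lie in $Q$.

By Definition 2, $\mathcal K$ is contained in $\mathcal H'=\mathrm{Delete}(\mathcal H;a,b,W)$. Therefore $\mathcal G\le\mathcal H'\le\mathcal H$, and $ab\notin\mathcal H'[W]$.

It remains to show $ab\in\mathcal H[W]$. We have $an_{\mathcal H}(W)=A$, so this is clear under the first alternative of (β). Under the second, the component lies in $A\cap Q$. The $\mathcal G$-arcs with head in it belong to $\mathcal H$, and they give a path from $a$ to $b$ with interior outside $W$. Hence $\mathcal H'<\mathcal H$. ∎

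**Proof of Theorem 2, part 2.** Each allowed step moves weakly upward in the order $\le$, which gives the 'if' part.

Conversely, let $\mathcal G\le\mathcal H$. Starting from $\mathcal H$, alternate saturation with the deletion of part 1. There are finitely many classes, so this ends at $\widehat{\mathcal G}$. Now traverse the sequence in reverse, starting from $\mathcal G\subseteq\widehat{\mathcal G}$. Undo each saturation by removing elements one at a time, marriages first. All graphs visited while doing so are equivalent, so these elements are redundant. Undo each deletion by adding elements one at a time, arcs first.

Each stage changes $O(N^3)$ elements. Lemma 3, whose proof uses only part 1, bounds the number of deletions by $N^4$. ∎

## D. Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** By (F1), each $\kappa(a,b;c)$ depends only on the class and is weakly increasing in $\le$. Also $\rho\le\binom N2N(N+1)<N^4$.

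*Strict increase.* Let $\mathcal G<\mathcal H$. Part 1 of Theorem 2 gives $\mathcal H'\subseteq\widehat{\mathcal H}$ with $\mathcal G\le\mathcal H'<\mathcal H$. Add the missing elements to $\mathcal H'$ one at a time. It then suffices to treat inequivalent graphs $\mathcal M$ and $\mathcal M'=\mathcal M\cup\{e\}$.

Let $e$ have head $v$ and link $x$ to $y$. If $xy\notin\mathcal M[an_{\mathcal M}(\{x,y,v\})]$, then $\kappa(x,y;v)$ rises from at most $N$ to $N+1$. Assume therefore that this edge is present.

By (F3), there are an $\mathcal M$-ancestral set $A$ and a pair $ab\in\mathcal M'[A]\setminus\mathcal M[A]$. By our assumption, $A$ cannot be $\mathcal M'$-ancestral. So $e$ is an arc $u\to v$ with $v\in A$ and $u\notin A$, and $an_{\mathcal M'}(A)=A\cup an_{\mathcal M}(u)$.

Take a path $\pi$ witnessing $ab\in\mathcal M'[A]$. It uses no edge of $\mathcal M[A]$, because such an edge would be the whole path. Hence $\pi$ lies in $\mathcal M'[an_{\mathcal M'}(v)]$.

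The set $A$ shows that $\kappa_{\mathcal M}(a,b;v)\le N$. If $\kappa_{\mathcal M'}(a,b;v)=N+1$, we are done. Otherwise let $W$ attain it. Then $W$ contains an interior vertex of $\pi$, so $|W\cap A|<|W|$. A path witnessing $ab\in\mathcal M[W\cap A]$ would lie in $A$, and so would also witness $ab\in\mathcal M'[W]$. No such path exists, and therefore $\kappa_{\mathcal M}(a,b;v)\le|W\cap A|<|W|$.

*Computation.* Put $A=an(\{a,b,c\})$. If $W\supseteq\{a,b,c\}$ and $ab\notin\mathcal M[W]$, then also $ab\notin\mathcal M[W\cap A]$. All sets between $\{a,b,c\}$ and $A$ have ancestor set $A$. So $\kappa$ is found by a minimum vertex cut in $\mathcal M[A]$, as for DAGs (Tian et al., 1998).

An added element is redundant iff it leaves $\rho$ unchanged. If $\mathcal M\ne\widehat{\mathcal M}$, some element can be added redundantly: a missing arc of $\widehat{\mathcal M}$, or failing that a missing marriage. Repeating this $O(N^3)$ times computes $\widehat{\mathcal M}$. ∎

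**Proof of Lemma 4.** Necessity is immediate. For sufficiency, let $\xi$ be a centred Gaussian vector with covariance $\Sigma$, and put $K^W=(\Sigma_{WW})^{-1}$. Then $r_{ab\cdot W}=0$ iff $K^W_{ab}=0$.

For each component $C$, let $\varepsilon_C$ be the residual of $\xi_C$ after regression on $\xi_{an(C)\setminus C}$. For ancestral $A$, the residuals $\varepsilon_C$ with $C\subseteq A$ form an invertible linear transform of $\xi_A$.

We claim that $\varepsilon_C$ and $\varepsilon_{C'}$ are uncorrelated for $C\ne C'$. This is clear if one component is an ancestor of the other. Otherwise use induction on the size of $A=an(C\cup C')$.

The set $D=A\setminus(C\cup C')$ is ancestral. For each component $C''\subseteq D$, both $an(C\cup C'')$ and $an(C'\cup C'')$ are smaller than $A$. So $\varepsilon_C$ and $\varepsilon_{C'}$ are uncorrelated with $\xi_D$, and they are the residuals of regression on $\xi_D$. Their joint covariance is the inverse of the $(C\cup C')$-block of $K^A$. This block is block diagonal by hypothesis, because $A\in\mathfrak A(\mathcal M)$ and, by (F4), $\mathcal M[A]$ has no edge between $C$ and $C'$. The claim follows.

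Consequently, for every ancestral $A$,
$$\xi_A^\top K^A\xi_A=\sum_{C\subseteq A}q_C,\qquad q_C=\varepsilon_C^\top\operatorname{Cov}(\varepsilon_C)^{-1}\varepsilon_C .$$
Apply this to $A=an(C)$, in a topological order of the components. The hypothesis and induction show that the cross terms of $q_C$, as a quadratic form in $\xi$, lie on edges of $\mathcal M[an(C)]$.

So the off-diagonal support of $K^A$ lies in $\mathcal M[A]$ for every ancestral $A$. Finally, $K^W$ is a Schur complement of $K^{an(W)}$. Its off-diagonal support therefore lies in $\mathcal M[an(W)]{\downarrow}W=\mathcal M[W]$. ∎

## E. Proof of Theorem 3

Finite fourth moments give $\hat r=r+O_p(n^{-1/2})$ for every partial correlation. The first term of the score is therefore $O_p(1)$ for a correct graph. For an incorrect graph, Lemma 4 shows that this term divided by $n$ tends to a negative constant.

There are finitely many graphs. Using Lemma 3, the following hold simultaneously with probability tending to one:

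- every correct graph scores higher than every incorrect graph;
- if $\mathcal M<\mathcal M'$ are both correct, then $\mathcal M$ scores higher.

**Forward phase.** Take an incorrect DAG and a topological order of it. Some $v$ has non-zero partial correlation, given $pa(v)$, with an earlier non-parent $u$. Otherwise the residuals of the regressions on parents would be uncorrelated, and the DAG would be correct.

Adding $u\to v$ changes the BIC by $-\frac n2\log(1-\hat r^2)-\frac12\log n$, which is positive with probability tending to one. So the forward phase ends at a correct graph.

**Parts 1 and 2.** The backward phase only increases the score, so it stays among correct graphs. Suppose it stops at $\mathcal H$ while some $\mathcal M<\mathcal H$ is correct. Theorem 2 gives a neighbour $\mathcal H'$ with $\mathcal M\le\mathcal H'<\mathcal H$. This neighbour is correct and scores higher, a contradiction. This proves part 1.

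Under faithfulness, $\mathcal H$ is correct iff $\mathcal G\le\mathcal H$. So the output is equivalent to $\mathcal G$. It is saturated, and hence equals $\widehat{\mathcal G}$.

**Part 3.** It suffices to show that the screened neighbourhood contains the deletion that Theorem 2 gives for $\mathcal G<\mathcal H$. Put $Q=de_{\mathcal G}(X)$. The set $V\setminus Q$ is $\mathcal G$-ancestral and contains $a$. Let $Z$ be the set of neighbours of $a$ in $\mathcal G[V\setminus Q]$, so that $|Z|\le d$. Consider any $v\notin Z\cup\{a\}$.

- If $v\notin Q$, then $an_{\mathcal G}(Z\cup\{a,v\})\subseteq V\setminus Q$. So $Z$ separates $a$ from $v$.
- If $v\in Q$, there is a directed path from $a$ to $v$ within $Q\cup\{a\}$. It avoids $Z$, so $Z$ does not separate them.

By faithfulness, $Q$ is exactly the set of vertices with non-zero partial correlation with $a$ given $Z$. With probability tending to one, simultaneously for all $a$ and $Z$, this set is an initial segment of the sorted list. Hence $W=an_{\mathcal H}(c)\setminus Q$ is among the screened candidates. ∎
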